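# ONE SERIES AND ONE IDENTITY: A SHORT PROOF OF THE ADAPTIVE-PFN PREDICTION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive-PFN adjusts a frozen predictor to a new population of tasks by estimating an exponential tilt of its training prior. Its main theorem bounds the resulting change in log-loss regret, establishes consistency, and gives the rate $O_p(T^{-1}+N_0^{-1})$ for $T$ deployment tasks and $N_0$ simulated tasks. We give a shorter, self-contained proof of all three conclusions, with the same constant. The exponential series controls the simulation error at all tilts at once, so a single inequality gives both consistency and the rate. The three-point identity for Kullback–Leibler divergence compares two tilted predictors directly. The only information inequality needed is Pinsker's, which the original proof also uses and which we prove in one display. The argument also shows that the rate holds in expectation and that two of the original hypotheses are unnecessary.

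## 1 INTRODUCTION

Prior-Data Fitted Networks (PFNs; Müller et al., 2022) are trained on simulated tasks to imitate Bayesian prediction under the simulator's prior. *Adaptive-PFN* (Anonymous, 2026) makes that prior adjustable after training. It predicts with a mixture over latent simulator choices and reweights the mixture by a tilt fitted to deployment data. Theorem 1 of that paper quantifies the cost of estimating the tilt.

The original proof has three stages. Consistency comes from a uniform law of large numbers and the argmin theorem. The rate comes from uniform convergence of empirical derivatives and a stochastic expansion of the first-order condition. The regret bound comes from a differential inequality along a path of tilts.

We replace these stages with two observations:

- **Expand the weights.** Each term of the series for $e^{\eta^\top s}$ separates the tilt from the data. Summing the variance bounds for sample means gives a root-$N_0$ bound that is uniform in the tilt.
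- **Compare the endpoints.** The log-ratio of two tilted predictive densities has bounded range. One identity and Pinsker's inequality then bound one regret by a perfect square involving the other.

Section 2 states the theorem, and Section 3 compares the arguments. The ingredients have precedents in minimum-distance estimation (Pakes & Pollard, 1989), kernel methods (Steinwart, 2001), and mirror descent (Beck & Teboulle, 2003). Appendix A details these debts, and Appendix B contains the whole proof.

## 2 THE PREDICTION THEOREM

The model and estimator are those of Anonymous (2026). The query input is fixed and omitted from the notation. We write $\|\cdot\|$ for the Euclidean norm.

### 2.1 Tilt the prior

A task consists of a latent *semantic path* $M$, a data history $D$, and a target $Y$, with joint training law $P_0$. Fix a bounded feature map $s(M)\in\mathbb R^d$. A tilt $\eta\in\mathbb R^d$ reweights the prior of $M$ and preserves the law of $(D,Y)$ given $M$. The tilted joint law $P_\eta$ is therefore defined by

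$$
\frac{dP_\eta}{dP_0}=\frac{e^{\eta^\top s(M)}}{\mathbb E_0\,e^{\eta^\top s(M)}}. \tag{1}
$$

We write $\mathbb E_\eta$ for its expectation and $P_\eta^D$ for its law of $D$. Deployment tasks follow $P_{\eta_*}$ for an unknown $\eta_*$ in a parameter set $\Theta\subset\mathbb R^d$.

### 2.2 Reweight the prediction

Two frozen networks supply a probability distribution $T_1(dm\mid D)$ and a probability density $T_2(y\mid D,m)$. We call them *exact* if they equal the corresponding conditional laws under $P_0$. The tilted predictor is

$$
q_\eta(y\mid D)=\frac{\int T_2(y\mid D,m)\,e^{\eta^\top s(m)}\,T_1(dm\mid D)}{\int e^{\eta^\top s(m)}\,T_1(dm\mid D)}. \tag{2}
$$

Let $p_*(\cdot\mid D)$ be the true density of $Y$ given $D$ at deployment. The *regret* and the *log-weight spread* are

$$
\mathcal R(\eta)=\mathbb E_{\eta_*}\mathrm{KL}\big(p_*(\cdot\mid D)\,\|\,q_\eta(\cdot\mid D)\big),
\qquad
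\omega_s(v)=\sup_m v^\top s(m)-\inf_m v^\top s(m).
$$

### 2.3 Estimate the tilt

Each history is summarized by $z(D)=W_0\{\int s(m)\,T_1(dm\mid D)-\mu_0\}$, where the matrix $W_0$ and vector $\mu_0$ are fixed. Since $s$ is bounded, so is $z$. Put $\psi(\eta)=\mathbb E_\eta z(D)$.

Given deployment histories $D_1^*,\dots,D_T^*$ and a simulated *source bank* $(M_b,D_b)_{b=1}^{N_0}$, define

$$
\bar z=\frac1T\sum_{t=1}^T z(D_t^*),
\qquad
\widehat\psi(\eta)=\frac{\sum_b e^{\eta^\top s(M_b)}z(D_b)}{\sum_b e^{\eta^\top s(M_b)}}.
$$

The estimate $\widehat\eta$ is any measurable minimizer of $\|\bar z-\widehat\psi(\eta)\|$ over $\Theta$.

**Theorem 1** (Anonymous, 2026, slightly strengthened). *Let $s$ be bounded, $\eta_*\in\Theta$, and $\mathcal R(\eta_*)<\infty$.*

**(a)** *Every $\eta\in\mathbb R^d$, and hence every fitted tilt, satisfies*

$$
\left|\sqrt{\mathcal R(\eta)}-\sqrt{\mathcal R(\eta_*)}\right|\le\frac{\omega_s(\eta-\eta_*)}{2\sqrt2}. \tag{3}
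$$

**(b)** *Assume also that $\Theta$ is compact, the bank is i.i.d. from $P_0$, the deployment histories are i.i.d. from $P_{\eta_*}^D$, and $\eta_*$ is the only solution of $\psi(\eta)=\psi(\eta_*)$ in $\Theta$. Then $\mathcal R(\widehat\eta)\to\mathcal R(\eta_*)$ in probability as $T,N_0\to\infty$.*

**(c)** *Assume in addition that $\nabla\psi(\eta_*)$ has full column rank. Then there is a constant $C$ such that, for all $T,N_0\ge1$,*

$$
\mathbb E\left(\sqrt{\mathcal R(\widehat\eta)}-\sqrt{\mathcal R(\eta_*)}\right)^2\le C\,(T^{-1}+N_0^{-1}). \tag{4}
$$

*If the networks are also exact, then $\mathcal R(\eta_*)=0$ and $\mathcal R(\widehat\eta)=O_p(T^{-1}+N_0^{-1})$.*

The original statement further assumes that the two samples are independent of each other and, for the rate, that $\eta_*$ is interior to $\Theta$. We use neither assumption.

## 3 COMPARISON OF THE ARGUMENTS

### 3.1 The original proof

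Appendix B.4 of Anonymous (2026) is the only earlier proof of the theorem that we know. Table 1 sets its steps beside ours.

Table 1: **Steps needed for each conclusion.**

| Conclusion | Original proof | This proof |
|---|---|---|
| Consistency | Uniform law of large numbers and argmin theorem, both invoked | Exponential series, triangle inequality, and a positive minimum on a compact set |
| Rate | Uniform convergence of empirical derivatives, first-order condition, stochastic expansion | The same inequality, together with the definition of $\nabla\psi(\eta_*)$ |
| Regret bound | Path of tilts, two auxiliary posteriors, score formula, differentiation under the expectation, Pinsker and Jensen, regularization and integration of a differential inequality | One identity, Pinsker and Jensen |

### 3.2 A proof assembled from general results

One could also derive the theorem from existing tools. For part (a), the Donsker–Varadhan principle gives a weak triangle inequality with a Rényi divergence as remainder. Results on bounded-range privacy control that remainder, and optimizing the Rényi order gives Equation 3. For parts (b) and (c), symmetrization and chaining can supply the uniform bound required by the theory of simulation estimators. Appendix A gives references.

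That route places most of the work inside the cited results. Appendix B needs no variational principle, Rényi divergence, concentration inequality, or covering argument.

## 4 LIMITATIONS AND CONCLUSION

The prediction theorem follows from a series expansion and a three-line divergence calculation, without differentiating the regret or any empirical quantity. Our constant $C$ is crude: it grows exponentially with the bound on $|\eta^\top s|$. We also do not obtain the asymptotically linear expansion of $\widehat\eta$, which is an intermediate step of the original proof but is not part of the theorem.

## REFERENCES

Rohit Agrawal and Thibaut Horel. Optimal bounds between $f$-divergences and integral probability metrics. arXiv:2006.05973, 2021.

Anonymous. Unfreezing the prior: Adaptive prior-data fitted networks. Under review at ICLR 2027, 2026.

Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

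Amir Beck and Marc Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.

Garrett Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.

Léa Bohbot, Cyril Letrouit, Gabriel Peyré, and François-Xavier Vialard. Token sample complexity of attention. arXiv:2512.10656, 2025.

Mark Cesar and Ryan Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. arXiv:2004.07223, 2020.

Fan Chen, Sinho Chewi, Alexander Rakhlin, and Matthew S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.

Samuel N. Cohen and Eliana Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2024.

Samuel Müller, Noah Hollmann, Sebastian Pineda Arango, Josif Grabocka, and Frank Hutter. Transformers can do Bayesian inference. In *International Conference on Learning Representations*, 2022.

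Ariel Pakes and David Pollard. Simulation and the asymptotics of optimization estimators. *Econometrica*, 57(5):1027–1057, 1989.

Ingo Steinwart. On the influence of the kernel on the consistency of support vector machines. *Journal of Machine Learning Research*, 2:67–93, 2001.

Matthew A. Wright and Joseph E. Gonzalez. Transformers are deep infinite-dimensional non-Mercer binary kernel machines. arXiv:2106.01506, 2021.

## APPENDIX ROADMAP

| Appendix | Contents |
|---|---|
| A | **Related work.** Sources of the theorem and of each idea in the proof |
| B | **Theory and proofs.** Three elementary facts and the proof of Theorem 1 |

## A RELATED WORK

**Adaptive-PFN.** The theorem, including its square-root form and its constant, is due to Anonymous (2026). We keep that paper's separation of estimation from prediction. We also keep its use of a range bound, Pinsker's inequality, and Jensen's inequality. There these tools are applied to the derivative of a log density along a path. Here they are applied to the log-ratio of the two endpoint densities.

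**Simulation estimators.** Comparing the criterion at the estimate and at the truth, and then using a full-rank derivative, is the classical root-$n$ argument for minimum-distance estimators (Pakes & Pollard, 1989). We use it with an error bound that holds on all of $\Theta$, which makes a separate localization of the estimator unnecessary.

**Exponentially weighted averages.** Expanding $e^{\eta^\top s}$ in monomials is the usual feature construction for the exponential kernel (Steinwart, 2001), and Wright & Gonzalez (2021) apply it to softmax attention. Equation 5 is an elementary relative of the root-$n$ bounds for kernel classes (Bartlett & Mendelson, 2002). Bohbot et al. (2025) prove a uniform root-$n$ bound for softmax averages by symmetrization and chaining. They allow unbounded sub-Gaussian features, a harder setting than ours.

**Log-ratios of bounded range.** The range of a log density ratio is Hilbert's projective distance, which mixing cannot increase (Birkhoff, 1957; Cohen & Fausti, 2024). The three-point identity followed by Pinsker's inequality and completion of a square is familiar from entropic mirror descent (Beck & Teboulle, 2003). The term $\omega^2/8$ is the one in Hoeffding's lemma, which is dual to Pinsker's inequality (Agrawal & Horel, 2021). For the alternative route in Section 3.2, Cesar & Rogers (2020, Section 3) give the Rényi bound. Chen et al. (2026, Lemma B.8) record the order-two case of the weak triangle inequality.

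## B THEORY AND PROOFS

### B.1 Three elementary facts

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For probability densities $p$ and $q$, write $\mathrm{TV}(p,q)=\frac12\int|p-q|$.

**(F1)** *An average of $n$ i.i.d. vectors of norm at most $B$ is within $B/\sqrt n$ of its mean in $L^2$.* This holds because variances add.

**(F2)** *If $f$ takes values in an interval of length $\omega$, then $\int(q-p)f\le\omega\,\mathrm{TV}(p,q)$.* Subtracting the interval's midpoint from $f$ leaves the integral unchanged and makes $|f|\le\omega/2$.

**(F3)** *Pinsker's inequality: $\mathrm{KL}(p\|q)\ge2\,\mathrm{TV}(p,q)^2$.* We recall the standard proof. Let $a$ and $b$ be the masses of $\{p>q\}$ under $p$ and $q$, so that $a-b=\mathrm{TV}(p,q)$. Jensen's inequality on this set and on its complement, followed by $u(1-u)\le1/4$, gives

$$
\mathrm{KL}(p\|q)\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}
=\int_b^a\frac{a-u}{u(1-u)}\,du\ge2(a-b)^2.
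$$

### B.2 Proof of Theorem 1

*Proof.* **Error of the fitted tilt.** Assume the hypotheses of (b). Choose constants with $|\eta_j|\le r$ on $\Theta$, $|s_j|\le\kappa$, and $\|z\|\le Z$, and put $L=e^{dr\kappa}$. For a bounded scalar or vector function $g(M,D)$, denote its bank error by

$$
\delta[g]=\frac1{N_0}\sum_{b=1}^{N_0}g(M_b,D_b)-\mathbb E_0\,g.
$$

In multi-index notation, $e^{\eta^\top s}=\sum_{\alpha\in\mathbb N_0^d}\eta^\alpha s^\alpha/\alpha!$. The series converges uniformly, so $\delta$ can be applied term by term. The triangle inequality and (F1) give

$$
\Big\|\sup_{\eta\in\Theta}\big\|\delta[e^{\eta^\top s}g]\big\|\Big\|_{L^2}
\le\sum_\alpha\frac{r^{|\alpha|}}{\alpha!}\big\|\delta[s^\alpha g]\big\|_{L^2}
\le\sum_\alpha\frac{(r\kappa)^{|\alpha|}}{\alpha!}\,\frac{\sup\|g\|}{\sqrt{N_0}}
=\frac{L\sup\|g\|}{\sqrt{N_0}}. \tag{5}
$$

By Equation 1, $\psi(\eta)=\mathbb E_0[e^{\eta^\top s}z]/\mathbb E_0[e^{\eta^\top s}]$. Hence $\psi$ is smooth, being a ratio of everywhere convergent power series with positive denominator, and

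$$
\widehat\psi(\eta)-\psi(\eta)=\frac{\delta[e^{\eta^\top s}z]-\psi(\eta)\,\delta[e^{\eta^\top s}]}{N_0^{-1}\sum_b e^{\eta^\top s(M_b)}}.
$$

The denominator is at least $1/L$, and $\|\psi\|\le Z$. Set $\Delta=\sup_\Theta\|\widehat\psi-\psi\|$ and $\xi=\|\bar z-\psi(\eta_*)\|$. Equation 5, with $g=z$ and $g=1$, gives $\|\Delta\|_{L^2}\le2ZL^2/\sqrt{N_0}$. By (F1), $\|\xi\|_{L^2}\le Z/\sqrt T$.

Since $\widehat\eta$ is a minimizer, $\|\widehat\psi(\widehat\eta)-\bar z\|\le\|\widehat\psi(\eta_*)-\bar z\|\le\Delta+\xi$. The triangle inequality then gives $\|\psi(\widehat\eta)-\psi(\eta_*)\|\le2(\Delta+\xi)$, so

$$
\|\psi(\widehat\eta)-\psi(\eta_*)\|_{L^2}\le\frac{2Z}{\sqrt T}+\frac{4ZL^2}{\sqrt{N_0}}. \tag{6}
$$

For each $\epsilon>0$, the continuous function $\|\psi(\eta)-\psi(\eta_*)\|$ has no zero on the compact set $\{\eta\in\Theta:\|\eta-\eta_*\|\ge\epsilon\}$. It is therefore at least some $c_\epsilon>0$ there. Equation 6 and Markov's inequality imply $\widehat\eta\to\eta_*$ in probability.

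Under the rank hypothesis of (c), there is a $c>0$ with $\|\psi(\eta)-\psi(\eta_*)\|\ge c\|\eta-\eta_*\|$ on all of $\Theta$. On a small $\epsilon$-ball around $\eta_*$, this follows from the definition of the derivative. Outside the ball, it follows from $c_\epsilon>0$ and the boundedness of $\Theta$. Equation 6 now gives

$$
\|\widehat\eta-\eta_*\|_{L^2}\le\frac1c\left(\frac{2Z}{\sqrt T}+\frac{4ZL^2}{\sqrt{N_0}}\right). \tag{7}
$$

**Comparison of two predictors.** This step uses only the boundedness of $s$. Fix tilts $\eta,\eta'$ and a history $D$. Abbreviate

$$
\omega=\omega_s(\eta'-\eta),\qquad p=p_*(\cdot\mid D),\qquad q=q_\eta(\cdot\mid D),\qquad q'=q_{\eta'}(\cdot\mid D).
$$

Passing from $\eta$ to $\eta'$ multiplies every weight $e^{\eta^\top s(m)}$ by a factor in $[e^a,e^{a+\omega}]$, where $a=\inf_m(\eta'-\eta)^\top s(m)$. For each $y$, the numerator of Equation 2 is thus multiplied by a factor in the same interval. The denominator does not depend on $y$. Hence $q'=e^fq$ for a function $f$ with values in an interval of length $\omega$. Where both densities vanish, give $f$ any fixed value in that interval.

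Let $K=\mathrm{KL}(p\|q)$ and $\tau=\mathrm{TV}(q,q')$. Since $f$ is bounded, $\mathrm{KL}(p\|q')=K-\int pf$, even if $K=\infty$. Also $\mathrm{KL}(q'\|q)=\int q'f$. Therefore

$$
\begin{aligned}
\mathrm{KL}(p\|q')&=K+\int(q'-p)f-\mathrm{KL}(q'\|q)\\
&\le K+\omega\{\mathrm{TV}(p,q)+\tau\}-2\tau^2\\
&\le K+\omega\sqrt{K/2}+\omega^2/8.
\end{aligned} \tag{8}
$$

The second line uses (F2), the triangle inequality for TV, and (F3). The third uses (F3) and $\omega\tau-2\tau^2=\omega^2/8-2(\tau-\omega/4)^2$.

Average Equation 8 over $D\sim P_{\eta_*}^D$. Since $\mathbb E\sqrt K\le\sqrt{\mathbb EK}$,

$$
\mathcal R(\eta')\le\mathcal R(\eta)+\omega\sqrt{\mathcal R(\eta)/2}+\frac{\omega^2}8
=\left(\sqrt{\mathcal R(\eta)}+\frac{\omega}{2\sqrt2}\right)^2.
$$

Taking $\eta=\eta_*$ shows that $\mathcal R$ is finite everywhere. Exchanging the two tilts leaves $\omega$ unchanged, so taking square roots proves (a).

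**From the tilt to the regret.** Since $\omega_s(v)\le2\|v\|\sup\|s\|$, part (a) shows that $|\sqrt{\mathcal R(\widehat\eta)}-\sqrt{\mathcal R(\eta_*)}|$ is at most a constant times $\|\widehat\eta-\eta_*\|$. Consistency of $\widehat\eta$ proves (b), and Equation 7 proves Equation 4.

Finally, suppose the networks are exact. Under $P_0$, the conditional law of $(M,Y)$ given $D$ is then $T_1(dm\mid D)\,T_2(y\mid D,m)\,dy$. By Equation 1, the conditional law under $P_{\eta_*}$ is obtained by multiplying by $e^{\eta_*^\top s(m)}$ and normalizing. Its $Y$-marginal is Equation 2 at $\eta_*$, so $p_*=q_{\eta_*}$ almost surely and $\mathcal R(\eta_*)=0$. Equation 4 becomes $\mathbb E\,\mathcal R(\widehat\eta)\le C(T^{-1}+N_0^{-1})$, and Markov's inequality gives $\mathcal R(\widehat\eta)=O_p(T^{-1}+N_0^{-1})$. $\square$
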